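\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\algo}{\textsc{StageOpt}}
\newcommand{\safeopt}{\textsc{SafeOpt}}
\newcommand{\eps}{\epsilon}

\title{A Short Analysis of Stagewise Safe Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe optimizer may try only those decisions that it has already certified as safe, so its success depends on how fast the certified region grows. Sui, Zhuang, Burdick and Yue (2018) bounded this growth for their algorithm \algo{} by cutting the run into epochs during which the region is constant. We give a shorter proof that has no epochs. Every round either samples a point with a wide confidence interval or performs a full step of the reachability operator, and the information gain limits the number of rounds of the first kind. The proof, including the confidence bound, takes two lemmas. It also improves the result: the size of the reachable region no longer multiplies the sample complexity. In some parameter ranges the published statements need corrections, which we make explicit and justify by counterexamples.
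\end{abstract}

\section{Introduction}

When a therapy or a controller is tuned by experiment, each experiment must itself be safe. Safe Bayesian optimization starts from a few decisions known to be safe, and uses Gaussian process (GP) confidence bounds and Lipschitz continuity to certify more. The algorithm \algo{} of \citet{sui18} first enlarges the certified region and then maximizes a utility function over it. Their main theorem says that all samples are safe and that the first stage covers the $\eps$-reachable region within an explicit time. A companion theorem bounds the length of the second stage.

The published proof of the main theorem has ten lemmas and three corollaries, and imports its confidence bound. It shows that while the safe set stands still, the candidate samples form a decreasing family of sets, so their largest confidence width decays at a known rate. An epoch that lasts long enough must therefore end with one new safe point. The epochs are then chained together.

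\paragraph{Our contributions.}
We replace that argument by one statement about a single round. If $S_t$ is the safe set, $R$ the reachability operator, and $\eps_t$ the largest confidence width among the candidate samples, then
\begin{equation}\label{eq:sandwich}
R_{\eps_t}(S_{t-1})\ \subseteq\ S_t\ \subseteq\ R_0(S_{t-1}).
\end{equation}
The right inclusion gives safety. The left inclusion gives expansion, because few rounds have $\eps_t\ge\eps$. We do not need nested candidate sets, a decay rate for the widths, epoch lengths, or a pigeonhole argument over epochs. We prove both theorems, using only Ville's inequality and elementary facts about matrices and Gaussian densities.

The bound we obtain is also stronger. Up to a constant depending on the noise, \citet{sui18} use $N\beta^2\gamma/\eps^2$ rounds, where $N$ is the size of the reachable region, $\beta$ the confidence parameter and $\gamma$ the information gain. We use $H+\beta^2\gamma/\eps^2$ rounds, where $H<N$ is the number of reachability steps.

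\section{Related Work}

The epoch argument comes from the analysis of \safeopt{} \citep{sui15}. It was extended to several constraints by \citet{berk16}, and recurs in \citet{sui18} and \citet{turchetta19}. Every proof of the expansion theorem that we know takes this route. The calculation behind the left inclusion in \eqref{eq:sandwich} comes from these papers (see Lemma~7 of \citealp{sui18}). There it is made once per epoch to produce one point, whereas we make it in every round and obtain the whole reachability step. The right inclusion is their safety argument.

The closest earlier work is \citet{prajapat24}. Their Theorem~1 bounds the total number of samples of width at least $\eps$ without reference to the size of the domain, and we use the same count. They study a different algorithm, which stops when no such sample is left, and they establish coverage at that moment by an argument about continuous paths. The count alone does not settle the case of \algo. Its safe set advances by only one Lipschitz step per round, so wide candidates can disappear and later return. Inclusion \eqref{eq:sandwich} handles this without a stopping time. \citet{losalka23} also avoid the factor $N$, for another algorithm and under a monotonicity assumption.

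The two GP estimates that we use are known, and we prove them only for completeness. The variance sum is due to \citet{srinivas10}, as is the GP-UCB argument for the second stage. The confidence bound descends from \citet{abbasi11} and \citet{cg17}; see also \citet{flynn24}. We derive it from the prior--posterior ratio \citep{wsr20,nr21}, following \citet{kirschner25}. \citet{fiedler24} review how such bounds depend on the regularization parameter.

\section{Problem Statement}

We wish to maximize an unknown function $f$ on a metric space $(D,d)$. A point $x$ is \emph{safe} if $g_i(x)\ge h_i$ for $i=1,\dots,n$, where the $g_i$ are unknown and the thresholds $h_i$ are known. Every sample $x_1,x_2,\dots$ should be safe.

\paragraph{Regularity assumptions.}
Each $g_i$ is $L_i$-Lipschitz and lies in the reproducing kernel Hilbert space (RKHS) of a kernel $k_i$. The utility $f$ lies in the RKHS of a kernel $k_f$. We write $\|\cdot\|$ for the relevant RKHS norm. All kernels satisfy $k(x,x)\le1$, as in the results on which \citet{sui18} rely.

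\paragraph{Feedback model.}
In round $t$ each function is observed at $x_t$, a point determined by the past. Each additive noise term $\xi$ is conditionally $\sigma$-sub-Gaussian, with $\sigma>0$: that is, $\mathbb E[e^{a\xi}\mid\text{past}]\le e^{a^2\sigma^2/2}$ for all real $a$. Each function has its own GP model. Given a kernel $k$ and observations $\mathbf y_t=(y_s)_{s\le t}$, put
\[
\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf y_t,\qquad
\sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x),
\]
where $\mathbf k_t(x)=(k(x_s,x))_{s\le t}$ and $K_t=(k(x_r,x_s))_{r,s\le t}$. We allow any $\lambda>0$; \citet{sui18} take $\lambda=\sigma^2$. Define
\[
C_1=\frac{8}{\log(1+1/\lambda)},\qquad
\gamma_t(k)=\sup_{x_1,\dots,x_t\in D}\tfrac12\log\det(I+K_t/\lambda).
\]
Let $\Gamma_t$ be the sum of $\gamma_t(k)$ over the \emph{distinct} kernels among $k_1,\dots,k_n$. The published bound uses $\gamma_{nt}$ instead. This is the information gain of $nt$ observations, either for a common kernel or, as in \citet{berk16}, for the $n$ functions jointly. In both cases $\Gamma_t\le\gamma_{nt}$.

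\paragraph{Safe optimization.}
We are given a nonempty set $S_0$ of safe points. For $\eps\ge0$, the reachability operator is
\[
R_\eps(S)=S\cup\{x\in D:\ \forall i\ \exists z\in S,\ \ g_i(z)-\eps-L_id(z,x)\ge h_i\}.
\]
It is increasing in $S$ and decreasing in $\eps$. Write $R_\eps^j$ for its $j$th iterate and $\bar R_\eps(S_0)=\bigcup_jR_\eps^j(S_0)$. Let $N=|\bar R_0(S_0)|$. We assume that $N$ is finite, since the published horizon is undefined otherwise. The sets $R^j_\eps(S_0)\subseteq\bar R_0(S_0)$ grow strictly until they become constant. Hence the least $H$ with $R_\eps^H(S_0)=\bar R_\eps(S_0)$ satisfies $H<N$.

\section{Algorithm}\label{sec:alg}

We recall \algo{} from \citet{sui18}.

\paragraph{Overview.}
Fix $\eps>0$ and a positive nondecreasing sequence $\beta_t$. Start with $u_0^i=\infty$, and with $\ell_0^i=h_i$ on $S_0$ and $\ell_0^i=-\infty$ elsewhere. Round $t$ computes
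\begin{gather*}
\ell_t^i=\max\{\ell_{t-1}^i,\ \mu_{t-1}^i-\beta_t\sigma_{t-1}^i\},\qquad
u_t^i=\min\{u_{t-1}^i,\ \mu_{t-1}^i+\beta_t\sigma_{t-1}^i\},\\
S_t=\{x\in D:\ \forall i\ \exists z\in S_{t-1},\ \ \ell_t^i(z)-L_id(z,x)\ge h_i\},
\end{gather*}
and samples a point of $S_t$. The width $w_t^i=u_t^i-\ell_t^i$ is at most $2\beta_t\sigma_{t-1}^i$. The maxima below are assumed to be attained.

\paragraph{Stage One: Safe region expansion.}
The \emph{expanders} and their largest width are
\[
G_t=\{z\in S_t:\ \exists x\notin S_t\ \exists i,\ \ u_t^i(z)-L_id(z,x)\ge h_i\},\qquad
\eps_t=\max_{z\in G_t,\ i}w_t^i(z),
\]
with $\eps_t=0$ if $G_t$ is empty. In rounds $t\le T_0$, if $\eps_t\ge\eps$, then $x_t$ is an expander attaining $\eps_t$. Otherwise $x_t$ maximizes the upper confidence bound of the utility over $S_t$.

\paragraph{Stage Two: Utility optimization.}
After round $T_0$, the algorithm runs GP-UCB: it maximizes $\mu_{t-1}^f+\beta_t\sigma_{t-1}^f$ over the safe set, with $\beta_t$ now chosen for $f$. The safe set may be frozen or updated as before. As in the published analysis, time and data for the utility model are counted from the start of this stage.

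\paragraph{Comparison with the published definition.}
Our $G_t$ is that of \citet[Eqs.~13--14]{berk16}, whose expansion rule \citet{sui18} say they adopt. The formula printed in the latter paper has ``for all $i$'' in place of ``for some $i$''. The two agree when $n=1$. For $n=2$ the printed formula makes the expansion claim false (Example~2 in Appendix~\ref{app:ex}). The remark in Appendix~\ref{app:proofs} gives the guarantee that it does satisfy.

\section{Theoretical Results}

Parts (i) and (iii) of the first theorem are the conclusions of Theorem~1 of \citet{sui18}. Part (ii) is the improvement.

\begin{theorem}\label{thm:safe}
Let $\delta\in(0,1)$, and suppose that for all $t$ and $i$,
\begin{equation}\label{eq:beta}
\beta_t^2\ \ge\ \|g_i\|^2+\frac{2\sigma^2}{\lambda}\Bigl(\gamma_{t-1}(k_i)+\log\frac n\delta\Bigr).
\end{equation}
Put $m_t=\lfloor C_1\beta_t^2\Gamma_t/\eps^2\rfloor$. With probability at least $1-\delta$, all of the following hold.
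\begin{enumerate}[label=(\roman*)]
\item Every sample, in either stage, is safe.
\item If $m_t\le t\le T_0$, then $S_t\supseteq R_\eps^{\,t-m_t}(S_0)$. In particular, $S_t\supseteq\bar R_\eps(S_0)$ if $H+m_t\le t\le T_0$.
\item If $T_0=t^*$, where $t^*\ge C_1(N+1)\beta_{t^*}^2\gamma_{nt^*}/\eps^2$, then $S_t\supseteq R_\eps^{T_0}(S_0)$ for all $t\ge t^*$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The idea is that a round with $\eps_s\ge\eps$ samples a point of large posterior variance, and this can happen at most $m_t$ times in $t$ rounds. By \eqref{eq:sandwich}, each of the other rounds applies $R_\eps$. The order in which the two kinds of round occur does not matter.

\begin{theorem}\label{thm:opt}
Let $\delta\in(0,1)$ and $\zeta>0$. Suppose that Stage Two searches over sets containing $S$, and that its nondecreasing parameters $\beta_t$ satisfy \eqref{eq:beta} with $(f,k_f,1)$ in place of $(g_i,k_i,n)$. Let $Y$ be a positive integer with $Y\ge C_1\beta_Y^2\gamma_Y(k_f)/\zeta^2$. With probability at least $1-\delta$, one of the first $Y$ samples $\hat x$ of the stage satisfies $f(\hat x)\ge\sup_Sf-\zeta$.
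\end{theorem}

Take $S=S_{T_0}$ and combine the theorems. With probability at least $1-2\delta$, \algo{} is safe and comes within $\zeta$ of the best utility in $R_\eps^{T_0}(S_0)$.

\paragraph{Discussion.}
We now compare constants. \citet{sui18} assume $\|g_i\|^2\le B$ and $\lambda=\sigma^2$. Since $B^2+2\ge B$, condition \eqref{eq:beta} then holds for
\begin{equation}\label{eq:published}
\beta_t=B+\max\{\sigma,1\}\sqrt{2\bigl(\gamma_{t-1}+1+\log(n/\delta)\bigr)},\qquad \gamma_{t-1}=\max_i\gamma_{t-1}(k_i).
\end{equation}
The published $\beta_t$ has $\sigma$ in place of $\max\{\sigma,1\}$ and $1/\delta$ in place of $n/\delta$. For $n=1$ and $\sigma\ge1$ we therefore recover their Theorem~1 exactly as printed. In general the printed statement is false: it fails both for small $\sigma$ and for large $n$ (Example~1).

The discrepancy arises because the published $\beta_t$ is taken from \citet{cg17}, who treat one function of norm at most $B$ and use $\lambda>1$. In that setting it satisfies \eqref{eq:beta} for every $\sigma$. Moreover, we use \eqref{eq:beta} only to make the confidence intervals valid, and the rest of our proof is deterministic. On the event that the intervals are valid, which is where the published proof works, (i)--(iii) hold for every nondecreasing $\beta_t$, including the published one.

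The condition in their Theorem~2 can be rewritten as $Y\ge32\beta_{Y+1}^2\gamma_Y/\zeta^2$. It implies ours whenever $C_1\le32$, and so for all $\lambda\le3.5$. With $\lambda=\sigma^2$, that theorem as printed fails for very small and for very large $\sigma$ (Example~3). Theorem~\ref{thm:opt} covers every $\sigma$.

\section{Conclusion \& Discussion}

The expansion guarantee of \algo{} follows from an inclusion that holds in every round and a count of wide samples. The factor $N$ in the published bound comes from charging the full information gain again in each epoch, and it disappears together with the epochs. In Stage One we use only that $x_t\in S_t$, and that $x_t$ has width at least $\eps$ whenever some expander does. Theorem~\ref{thm:safe} therefore holds for any sampling rule with these two properties.

\appendix
\section{Proofs}\label{app:proofs}

We use the inequality of \citet{ville39}: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\sup_tM_t>1/\delta]\le\delta$. The first lemma contains the two standard GP estimates.

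\begin{lemma}\label{lem:gp}
Let $g$ be any one of the unknown functions, let $k$ be its kernel, and write $\gamma_t=\gamma_t(k)$.
\begin{enumerate}[label=(\alph*)]
\item For every $t$, we have $4\sum_{s\le t}\sigma_{s-1}^2(x_s)\le C_1\gamma_t$.
\item With probability at least $1-\delta$, for all $t\ge0$ and $x\in D$,
\[
|g(x)-\mu_t(x)|^2\le\Bigl(\|g\|^2+\frac{2\sigma^2}{\lambda}\bigl(\gamma_t+\log(1/\delta)\bigr)\Bigr)\sigma_t^2(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi_x=k(x,\cdot)$. For a given run, time $t$ and point $x$, work in the finite-dimensional Euclidean space $E$ spanned by $g,\phi_x,\phi_{x_1},\dots,\phi_{x_t}$ in the RKHS. For $s\le t$ put $V_s=I+\lambda^{-1}\sum_{r\le s}\phi_{x_r}\phi_{x_r}^\top$. The Woodbury and Sylvester identities give, whenever $\phi_z\in E$,
\[
\mu_s=\lambda^{-1}V_s^{-1}\sum_{r\le s}y_r\phi_{x_r},\qquad
\sigma_s^2(z)=\phi_z^\top V_s^{-1}\phi_z,\qquad
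\det V_s=\det(I+K_s/\lambda)\le e^{2\gamma_s}.
\]

(a) A rank-one update gives $\det V_s=\bigl(1+\sigma_{s-1}^2(x_s)/\lambda\bigr)\det V_{s-1}$. By concavity, $\log(1+a/\lambda)\ge a\log(1+1/\lambda)$ for $a\in[0,1]$. Hence $\log(1+1/\lambda)\sum_{s\le t}\sigma_{s-1}^2(x_s)\le\log\det V_t\le2\gamma_t$.

(b) Put $\rho=\sigma^2/\lambda$ and
\[
\Lambda_t(v)=\exp\Bigl(-\frac1{2\sigma^2}\sum_{s\le t}(y_s-v(x_s))^2\Bigr),\qquad
M_t=\frac{\mathbb E_v\Lambda_t(v)}{\Lambda_t(g)},
\]
where $\mathbb E_v$ averages over a centered GP $v$ with covariance $\rho k$. For fixed $v$, round $t$ multiplies $\Lambda(v)/\Lambda(g)$ by $\exp\bigl((2\xi\Delta-\Delta^2)/(2\sigma^2)\bigr)$, where $\xi=y_t-g(x_t)$ and $\Delta=v(x_t)-g(x_t)$. This factor has conditional mean at most $1$. By Tonelli's theorem, $M_t$ is a supermartingale with $M_0=1$. So with probability at least $1-\delta$, we have $M_t\le1/\delta$ for all $t$.

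To evaluate $M_t$, draw $v$ from the density $p_0=\mathcal N(0,\rho I)$ on $E$, which gives its values at $x_1,\dots,x_t$ the required law. The posterior density $p_t=p_0\Lambda_t/\mathbb E_v\Lambda_t(v)$ is $\mathcal N(\mu_t,\rho V_t^{-1})$. Therefore
\[
M_t=\frac{p_0(g)}{p_t(g)}=(\det V_t)^{-1/2}\exp\Bigl(\frac{q-\|g\|^2}{2\rho}\Bigr),\qquad q=(g-\mu_t)^\top V_t\,(g-\mu_t).
\]
Thus $M_t\le1/\delta$ implies $q\le\|g\|^2+2\rho(\gamma_t+\log(1/\delta))$. Finally, Cauchy--Schwarz gives $|g(x)-\mu_t(x)|^2=|\phi_x^\top(g-\mu_t)|^2\le q\,\sigma_t^2(x)$.
\end{proof}

\begin{lemma}\label{lem:round}
For every $t\ge1$, we have $S_{t-1}\subseteq S_t$. If $\ell_t^i\le g_i\le u_t^i$ for all $i$, then
\[
R_{\eps_t}(S_{t-1})\subseteq S_t\subseteq R_0(S_{t-1}).
\]
\end{lemma}

\begin{proof}
We have $S_0\subseteq S_1$ because $\ell_1^i\ge h_i$ on $S_0$. The set $S_t$ is increasing in $S_{t-1}$ and in the $\ell_t^i$, and the latter are nondecreasing in $t$. So $S_{t-1}\subseteq S_t$ by induction.

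The right inclusion follows from $\ell_t^i\le g_i$. For the left one, suppose that $x\in R_{\eps_t}(S_{t-1})\setminus S_t$. For each $i$ there is $z\in S_{t-1}$ with $g_i(z)-\eps_t-L_id(z,x)\ge h_i$. Since $u_t^i\ge g_i$ and $x\notin S_t$, this $z$ is an expander. Hence
\[
\ell_t^i(z)\ \ge\ u_t^i(z)-\eps_t\ \ge\ g_i(z)-\eps_t\ \ge\ h_i+L_id(z,x).
\]
As $i$ was arbitrary, $x\in S_t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Apply Lemma~\ref{lem:gp}(b) to each $g_i$ with failure probability $\delta/n$. By \eqref{eq:beta} and the safety of $S_0$, with probability at least $1-\delta$ we have $\ell_t^i\le g_i\le u_t^i$ for all $i$ and $t$. We work on this event.

(i) By Lipschitz continuity, $R_0$ maps sets of safe points to sets of safe points. By Lemma~\ref{lem:round} and induction, every point of every $S_t$ is safe.

(ii) If a round $s\le t$ has $\eps_s\ge\eps$, then $2\beta_t\sigma_{s-1}^i(x_s)\ge\eps$ for some $i$. Square this, sum over all such rounds, and apply Lemma~\ref{lem:gp}(a) to each distinct kernel. (Equal kernels have equal posterior variances.) The number of such rounds is then at most $C_1\beta_t^2\Gamma_t/\eps^2$, and so at most $m_t$. By Lemma~\ref{lem:round}, these rounds have $S_s\supseteq S_{s-1}$, and all other rounds have $S_s\supseteq R_\eps(S_{s-1})$. Hence $S_t\supseteq R_\eps^{\,t-m_t}(S_0)$.

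(iii) Put $m=m_{t^*}$, so that $t^*\ge(N+1)m$. Either $m=0$ or $t^*-m\ge N>H$. In both cases $R_\eps^{\,t^*-m}(S_0)=R_\eps^{\,t^*}(S_0)$. The claim follows from (ii), since the sets $S_t$ increase.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By Lemma~\ref{lem:gp}(a), some $t\le Y$ has $2\beta_t\sigma^f_{t-1}(x_t)\le\beta_Y\sqrt{C_1\gamma_Y(k_f)/Y}\le\zeta$. On the event of Lemma~\ref{lem:gp}(b), every $x\in S$ satisfies
\[
f(x)\le\mu^f_{t-1}(x)+\beta_t\sigma^f_{t-1}(x)\le\mu^f_{t-1}(x_t)+\beta_t\sigma^f_{t-1}(x_t)\le f(x_t)+\zeta.\qedhere
\]
\end{proof}

\paragraph{Remark.}
Suppose that $G_t$ is defined with ``for all $i$'', as printed in \citet{sui18}. Then (i) is unchanged, and (ii) and (iii) hold for the reachability operator in which a single $z$ must serve all constraints. Indeed, such a $z$ is an expander in the printed sense, so the proof of the left inclusion in Lemma~\ref{lem:round} still applies.

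\section{Why the published statements need corrections}\label{app:ex}

These examples are not used in the proofs. In all of them $\lambda=\sigma^2$, $\delta$ is fixed, and $\beta_t=B+\sigma\sqrt{2(\gamma_{t-1}+1+\log(1/\delta))}$, as published.

\paragraph{Example 1: safety, for small $\sigma$ or large $n$.}
Let $S_0=\{c,a_1,\dots,a_n\}$ and $D=S_0\cup\{b_1,\dots,b_n\}$. Put $d(a_i,b_i)=1$, and let all other distinct points be at distance $2$. Let $g_i$ equal $-\frac12$ at $c$ and $a_i$, $-1$ at $b_i$, and $0$ elsewhere. Take
\[
k_i(x,x')=g_i(x)g_i(x'),\qquad B=1,\qquad L_i=\tfrac12,\qquad h_i=-1+\eta,\quad\text{where }\eta=\frac{2\sigma^2}{1+4\sigma^2}.
\]
The unsafe points are exactly the $b_i$. The safety noise is independent $\mathcal N(0,\sigma^2)$. Let $f=0$ be observed without noise, with a diagonal kernel equal to $1$ at each $b_i$, $\frac12$ at $c$, and $0$ at each $a_i$. Take $\eps=3\beta_1$. All widths are below $\eps$, so every round uses the utility rule. Also $t^*\ge2$, because $C_1\gamma_1=4$ and $N\ge2$.

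The first intervals are valid, so $S_1=S_0$ and $x_1=c$. If the noise on $g_i$ in this round is $\sigma Z_i$, then
\[
\mu_1^i(a_i)=-\tfrac12+\eta+\frac{\sigma Z_i}{1+4\sigma^2},\qquad \sigma_1^i(a_i)=\frac{\sigma}{\sqrt{1+4\sigma^2}}.
\]
Suppose that $Z_i\ge\beta_2\sqrt{1+4\sigma^2}$ for some $i$. Then $\ell_2^i(a_i)\ge-\frac12+\eta$, while $\ell_2^j(a_i)=0$ for $j\ne i$. So $b_i\in S_2$, and $x_2$ is unsafe. For $n=1$ and $\sigma\to0$, the probability of this event tends to $\Pr[Z_1\ge1]>0.15$, whatever $\delta$ is. For $\sigma=1$ and $n\to\infty$, it tends to $1$.

\paragraph{Example 2: expansion, with the printed expanders.}
Let $D=\{0,\frac13,1\}\subset\mathbb R$, $S_0=\{0,1\}$, $\eps=\frac13$ and $B=\sigma=1$, and let all noise be zero. With the common safety kernel $xx'$, take
\[
g_1=0,\quad L_1=12\beta_1,\quad h_1=-6\beta_1;\qquad g_2(x)=x,\quad L_2=1,\quad h_2=0.
\]
Let $f=0$, with kernel $(1-x)(1-x')$. Then $\frac13\in R_\eps(S_0)$, using $z=0$ for $g_1$ and $z=1$ for $g_2$. However, $u_t^2(0)-\frac13L_2<h_2$ and $u_t^1(1)-\frac23L_1<h_1$, so neither seed is an expander in the printed sense. While $S_t=S_0$, the utility rule therefore samples $0$, which leaves the safety models unchanged. Thus $\ell_t^2=0$ on $S_0$ forever, and $\frac13$ is never certified. The same happens for any choice of $\beta_t\ge1$.

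\paragraph{Example 3: optimization, for extreme $\sigma$.}
Let $D=S_0$ consist of $a=(1,0)$, $b=(-\frac12,0)$ and $c=(0,\frac12)$, with the linear kernel and $f(x)=\theta^\top x$. Stage Two samples $a$ first.

For large $\sigma$, take $\theta=(-\sqrt\sigma,0)$ and $B=\sigma$. Since $\gamma_1\le1/(2\sigma^2)$, the published condition holds at $Y=1$ for some $\zeta$ independent of $\sigma$. But $f(b)-f(a)\to\infty$ as $\sigma\to\infty$.

For small $\sigma$, take $\theta=(-8\sigma,6\sigma)$, $B=1$ and $\zeta=\sigma/2$, so that only $b$ is $\zeta$-optimal. Let the noise be $\mathcal N(0,\sigma^2)$ in the first round of the stage and zero afterwards. Since $\gamma_t\le\log(1+t/\sigma^2)$, for small enough $\sigma$ the published $Y$ is at most $\sigma^{-3}$ and $\beta_Y\le2$. With a probability $p>0$ independent of $\sigma$ and $\delta$, the first observation lies in $[-\sigma,\sigma]$. Then, up to round $Y$, the upper confidence bounds at $a$ and $b$ stay below $3\sigma$, while the bound at $c$ is at least $f(c)=3\sigma$. So $b$ is not sampled, and the published guarantee fails for $\delta<p$.

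\end{document}
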